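# Near-Optimal Convex Learning over Time-Varying Directed Networks Using Randomly Rescaled Power Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted power mean (WPM) aggregation was introduced to make distributed machine learning scale over time-varying networks. Its guarantee needs doubly stochastic weights and degrades polynomially with the number of devices $m$. We show that independent noise removes the first requirement and leaves only the flooding time $D$ in the bound. Each device appends one coordinate to its model, multiplies its message by a random factor, and uses a random learning rate that is sometimes negative. The rule is the same at every device and in every round. It uses no identifiers, out-degrees, counters or schedule. For convex losses that are Lipschitz in the $\ell_{p+1}$ norm, the expected average regret after $T$ rounds is $\tilde O((D/T)^{1/(p+1)})$. This holds on directed networks with row-stochastic weights whose positive entries are bounded below. The network and losses must be fixed in advance, and the noise law is tuned to the problem parameters, including $m$ and $D$. In high dimension, no algorithm improves this regret by more than logarithmic factors on any fixed undirected graph. We also prove that the negative learning rates are needed: for $p=1$ and two devices, every rule of this form with nonnegative rates has worst-case regret $\Omega((D/T)^{1/3})$.

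**Index Terms:** Distributed Machine Learning, Weighted Power Mean, Time-Varying Directed Networks, Random Learning Rates

## I. Introduction

Vehicles, drones and phones often train a shared model over wireless links that appear, vanish and work in one direction only. Gossip suits this kind of distributed machine learning (DML) because it needs no coordination. Each device repeats one operation: it takes a gradient step, broadcasts, and combines whatever it hears.

This simplicity has two costs. Averaging spreads an update by diffusion, which takes about $m^2$ rounds on a path that a message crosses in $m$. Also, unless the weights are doubly stochastic, some devices count more than others and the network minimizes the wrong objective.

Du et al. [1] asked whether a non-linear aggregation function can improve scalability, and proposed the weighted power-$p$ mean together with a mirror descent step. With the best learning rate, their bound on the average regret has order $(m^3B/(\zeta T))^{1/(p+1)}$. Here $B$ is the connectivity period and $\zeta$ is the smallest positive weight. WPM is linear gossip on the $p$-th powers of the models, so both costs remain.

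We keep their aggregation function and their mirror step, and we randomize the scale of each message. A rare large factor lets one update overwrite the other models as fast as a message can travel. Updates that do not see each other then compete, and well-connected devices win more often. The key observation is that, for a scale-free noise law, the survival probability of an update is almost a polynomial in the rank of its factor. The polynomial depends on the topology, but its value at rank zero is always one. A signed learning rate extracts this value and cancels the effect of the topology to high order.

The **main contributions** are as follows.

- For convex Lipschitz losses on a directed network, both fixed in advance, we replace the factor $m^3B/\zeta$ by the flooding time $D\le mB$, up to powers of $\log(T/D)$. Row-stochastic weights suffice (Theorem 1).
- We show that this regret is near-optimal on every fixed undirected graph in high dimension (Theorem 2). For fixed one-dimensional losses, the rate is also near-optimal in the worst case among all protocols with short broadcasts and unknown out-degrees (Theorem 3).
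- We prove that no choice of noise attains this rate with nonnegative learning rates, already for $p=1$ and two devices (Theorem 4).

Section II reviews earlier work, Section III gives the mechanism, and Section IV analyzes it. Section V measures it against lower bounds, and Section VI concludes.

## II. Related Work

**Non-Linear Aggregation.** Yang et al. [2] extend WPM to general mirror maps under doubly stochastic weights. Kao and Subramanian [3] study consensus by $p$-means within distributed optimization.

**DML with Topology Dynamicity.** The distributed subgradient method reaches accuracy $\varepsilon$ in $O(m^2B/\varepsilon^2)$ rounds on symmetric networks [4]. Momentum g. [5] makes the dependence on $m$ linear for a fixed graph. Kovalev et al. [6] obtain $O(\chi/\varepsilon)$ rounds for gossip matrices with zero row and column sums and condition number $\chi$. They use many subgradients per round. Their bound is better than ours in $\varepsilon$, and $\chi$ can have order $m^2$. For regret on fixed undirected graphs, Wan et al. [7] give nearly optimal bounds in terms of the spectral gap. Diameter can be much more favorable: two cliques joined by an edge have $D=3$, while every symmetric stochastic gossip matrix on them has gap $O(1/m)$.

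**Directed Networks.** Subgradient-push [8] needs out-degrees, and its worst-case bounds are exponential in $mB$. Row-stochastic methods correct the bias with identifiers and an extra vector of length $m$ [9], [10]. Deterministic anonymous devices that do not know their out-degrees cannot compute averages at all [11].

**Randomized Aggregation.** Spreading the extreme of random numbers estimates sums in flooding time [12], [13]. With a shared schedule, the same idea can elect a random device every $D$ rounds and let it take one step. This simple protocol also attains our rate. Our point is that unscheduled gossip can attain it, although updates collide and the topology decides which of them survive.

Our homogeneous coordinates come from push-sum [14], and the competition among updates resembles the longest-chain rule [15]. Lemma 1 is an isolation argument in the manner of [16]. Signed Legendre kernels were used by Polyak and Tsybakov [17] to cancel bias in derivative-free optimization. Theorems 2 and 3 adapt arguments of [18] and [19].

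## III. Design

### A. Problem Formulation

Fix $p\ge1$, and put $r=p+1$ and $r'=r/p$. We write $\|\cdot\|$ for the $\ell_r$ norm and $\|\cdot\|_*$ for the $\ell_{r'}$ norm. Powers of vectors are signed and coordinatewise, so $x^c$ has entries $\operatorname{sgn}(x_l)|x_l|^c$.

In round $t$, device $i$ holds a model $x_i(t)\in\mathbb R^d$ and observes a subgradient of its loss $f_{i,t}$ at that model. It then hears each device $j$ with $P_{ij}(t)>0$. With $F_t=\frac1m\sum_i f_{i,t}$, the average regret of device $j$ against $x^*$ is

$$\mathrm{Reg}_j(x^*)=\frac1T\sum_{t=1}^T\mathbb E\big[F_t(x_j(t))-F_t(x^*)\big].$$

If the losses do not depend on $t$, convexity shows that this bounds the expected error of the time average of device $j$'s models.

### B. Mechanism Overview

Device $i$ stores $w_i=\omega_i\,(x_i,1)\in\mathbb R^{d+1}$ with $\omega_i>0$. Initially $x_i=0$ and $\omega_i=1$. The only design choice is the law of a random pair $(A,\gamma)$.

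> **Algorithm 1: one round at device $i$.**
> 1. Read $x_i$ and $\omega_i$ from $w_i$, and compute a subgradient $g$ at $x_i$.
> 2. Draw $(A,\gamma)$ independently of everything else.
> 3. Set $x_i^+=(x_i^p-\gamma g)^{1/p}$ and broadcast $w_i^+=e^{A/p}\omega_i\,(x_i^+,1)$.
> 4. Set $w_i=\big(\sum_jP_{ij}(t)\,(w_j^+)^p\big)^{1/p}$.

When $A=0$ and $\gamma$ is constant, this is the WPM mechanism of [1].

Let $G$ bound the Lipschitz constants, let $R$ bound $\|x^*\|$, and suppose $T\ge2D$. Define

$$k=\lceil2\log_2(T/D)\rceil+8,\qquad \delta=2^{-k},\qquad \lambda=\frac1{12kmD},$$

$$\rho=R\Big(\frac{kD}{T}\Big)^{1/r},\qquad \eta=\frac{\rho^p}{kG},\qquad \Gamma=2T\ln(e/\zeta)+k .$$

These choices give

$$4k^2\delta\le\tfrac12,\qquad 20k\delta\,T/D\le1. \tag{1}$$

With probability $1-\lambda$ the device draws $A=\gamma=0$. Otherwise it makes a *kick*: it draws a *mark* $u$ uniformly from $(0,1]$ and sets

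$$A=A(u)=\frac\Gamma\delta\,u^{-k},\qquad \gamma=\eta K(u). \tag{2}$$

Here $K(u)=0$ for $u>1/2$, and

$$K(u)=2\sum_{n=0}^{k-1}(2n+1)L_n(1-4u)\qquad(0\le u\le\tfrac12),$$

where $L_n$ is the $n$-th Legendre polynomial. We call $A$ the *size* of the kick. The factors $e^{A/p}$ are enormous, so an implementation should store $\ln\omega_i$. Section V-B discusses precision.

## IV. Convergence Analysis

**Assumption 1.** The matrices $P(t)$ are fixed in advance and row-stochastic. Their diagonals are positive, and their positive entries are at least $\zeta$. Every product $P(s+D-1)\cdots P(s)$ has only positive entries.

We call such a $D$ a *flooding time*. The network assumption of [1] implies Assumption 1 with $D=mB$, because the set of informed devices grows in each connectivity period until it contains everyone.

**Assumption 2.** The losses $f_{i,t}$ are fixed in advance, convex, and $G$-Lipschitz with respect to $\|\cdot\|$.

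The next two claims are proved in the Appendix.

**Claim 1.** We have $\|\theta^{1/p}-\tilde\theta^{1/p}\|\le2\|\theta-\tilde\theta\|_*^{1/p}$. The function

$$V(\theta)=\tfrac1{r'}\|\theta\|_*^{r'}-\langle\theta,x^*\rangle+\tfrac1r\|x^*\|^r$$

is convex and nonnegative, and it satisfies $V(\theta+h)\le V(\theta)+\langle h,\theta^{1/p}-x^*\rangle+2\|h\|_*^{r'}$.

**Claim 2.** Every polynomial $q$ of degree less than $k$ satisfies $\int Kq=q(0)$. Moreover, $|K|\le2k^2$, and $\int|K|^c\le2^{c-1}k^c$ for $1\le c\le2$.

### A. Paths and Chains

A *site* is a pair $v=(i,t)$. We write $x_v,g_v,f_v,A_v,\gamma_v$ for the quantities at $v$, and put $\theta_v=x_v^p$ and $\kappa_v=\gamma_v/\eta$. For the analysis, we run $D$ further rounds after round $T$, without kicks.

With $\Omega=\omega^p$, Algorithm 1 reads

$$\Omega_{(i,t+1)}=\sum_jP_{ij}(t)\,e^{A_{(j,t)}}\Omega_{(j,t)},\qquad \theta_{(i,t+1)}=\sum_jQ_{ij}(t)\big(\theta_{(j,t)}-\eta\kappa_{(j,t)}g_{(j,t)}\big), \tag{3}$$

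where $Q_{ij}(t)=P_{ij}(t)e^{A_{(j,t)}}\Omega_{(j,t)}/\Omega_{(i,t+1)}$. The matrices $Q(t)$ are row-stochastic. They depend on the noise but not on the losses.

From a site $z$, run a Markov chain backward to round 1 with transition matrices $Q(t)$. Let $\mu_z(v)$ be the probability that it visits a site $v$ of an earlier round, and put $\mu_z(v)=0$ for all other sites. Unrolling (3) gives

$$\theta_z=-\eta\sum_v\mu_z(v)\,\kappa_vg_v. \tag{4}$$

The *height* of a path is the total size of its kicks before $z$. The factors $\Omega$ telescope, so the probability of a path is proportional to $e^{\text{height}}$ times the product of its $P$-weights.

Write $(j,s)\prec(i,t)$ if $s<t$ and $[P(t-1)\cdots P(s)]_{ij}>0$. This is a partial order, and sites at least $D$ rounds apart are comparable. The state at $v$ depends only on the draws at sites $\prec v$.

A *chain* is a totally ordered set of kicks, and its weight is their total size. Let $C_z$ be the heaviest chain of kicks preceding $z$, which is almost surely unique. Its weight is the maximum height of a path to $z$. We abbreviate $\mu=\mu_{z^*}$ and $C=C_{z^*}$ for $z^*=(1,T+D)$. Every kick precedes $z^*$.

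We will use the following *splitting property*. If $D$ consecutive rounds contain no kick, then every earlier kick precedes every later site. The heaviest chain is then the union of the heaviest chains on the two sides. A given block of $D$ rounds contains a kick with probability at most $\lambda mD\le1/12$.

**Lemma 1 (Isolation).** Fix sites $v$ and $z$. Condition on $v$ being a kick and on the draws at all other sites. Then, averaging over the mark of $v$,

$$\mathbb E\,\big|\mu_z(v)-\mathbf 1\{v\in C_z\}\big|\le2\delta .$$

*Proof.* Both terms vanish unless $v\prec z$. Let $H$ be the weight of $C_z$. The $P$-products of all paths to $z$ sum to one, and each positive product is at least $\zeta^{T+D}$. Hence the paths of height below $H-\Gamma$ have total probability at most $e^{-\Gamma}\zeta^{-(T+D)}\le\delta$.

Among chains preceding $z$, let $H^-$ be the largest weight of one that avoids $v$. Let $H^++A_v$ be the largest weight of one that contains $v$. The threshold $W=H^--H^+$ does not depend on $A_v$.

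If $A_v>W+\Gamma$, then $v\in C_z$ and every path missing $v$ has height below $H-\Gamma$. So $\mu_z(v)\ge1-\delta$. Likewise, if $A_v<W-\Gamma$, then $v\notin C_z$ and $\mu_z(v)\le\delta$.

By (2), the density of $A_v$ is at most $\delta/(k\Gamma)$. The remaining case $|A_v-W|\le\Gamma$ therefore has probability at most $\delta$. ∎

### B. Cancelling the Topology

Let $\mathcal G_t$ be generated by the draws in the rounds before $t-kD$. The next lemma says that all sites have nearly the same expected influence, wherever they lie in the network.

**Lemma 2 (Equal influence).** For every site $v=(i,t)$ with $t\le T$,

$$\big|\,\mathbb E[\mu(v)\kappa_v\mid\mathcal G_t]-\lambda\,\big|\le10k^2\delta\lambda .$$

*Proof.* Let $b(u)$ be the expectation of $\mu(v)$ given $\mathcal G_t$ and given that $v$ is a kick with mark $u$. The expectation in the lemma equals $\lambda\int_0^{1/2}Kb$. We approximate $b$ in $L^1(0,1/2)$ in four steps.

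*Step 1: pass to the heaviest chain.* By Lemma 1, replacing $\mu(v)$ by $\mathbf 1\{v\in C\}$ costs at most $2\delta$.

*Step 2: localize.* The *window* consists of $v$ and the other sites in rounds $t-kD,\dots,t+kD$ that lie between 1 and $T$. Let $N$ be the number of these other sites. Then $N\le3kmD$, so $\lambda N\le1/4$.

On each side of round $t$, the window has $k$ blocks of $D$ rounds. Except with probability $2\cdot12^{-k}\le\delta$, each side has a block without kicks. By splitting, $v$ then lies in $C$ exactly when it lies in the heaviest chain of the window. The latter event is independent of $\mathcal G_t$. This step costs at most $\delta$.

*Step 3: delete the small kicks.* Let $n$ be the number of other kicks in the window. Let $W$ be the threshold that $A(u)$ must exceed for $v$ to lie in the heaviest chain of the window. Neither $n$ nor $W$ depends on $u$.

Delete the kicks whose marks exceed $2u$. By (2), each has size at most $\delta A(u)$, so the threshold moves by at most $sA(u)$, where $s=n\delta$. The membership of $v$ can change only if $|A(u)-W|\le sA(u)$.

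The set of such $u\in(0,1]$ has measure at most $3s$. This is immediate for $s>1/2$. For $s\le1/2$, the set is an interval whose endpoints have ratio at most $((1+s)/(1-s))^{1/k}$, and its length is at most the logarithm of this ratio. The step therefore costs at most $3\delta\,\mathbb En\le\delta$.

*Step 4: use scale invariance.* After the deletion, each of the $N$ other sites is a kick independently with probability $2\lambda u$. The marks of these kicks are uniform on $(0,2u]$. Their sizes divided by $A(u)$ thus have a law that does not depend on $u$. The probability that $v$ lies in the heaviest chain is consequently

$$\tilde b(u)=\sum_S c_S\,(2\lambda u)^{|S|}(1-2\lambda u)^{N-|S|},$$

where $S$ ranges over the sets of other sites. The numbers $c_S\in[0,1]$ depend on the network but not on $u$, and $c_\varnothing=1$.

In absolute value, the coefficients of $\tilde b$ are at most those of $(1+4\lambda u)^N$. Since $4\lambda N\le1$, the coefficient of $u^j$ is at most $1/j!$. Let $q$ consist of the terms of $\tilde b$ of degree less than $k$. Then $q(0)=1$, and on $[0,1/2]$ we have $|\tilde b-q|\le\sum_{j\ge k}2^{-j}/j!\le\delta$.

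Altogether $\int_0^{1/2}|b-q|\le5\delta$. By Claim 2, $\int Kq=1$ and $|\int Kb-1|\le10k^2\delta$. ∎

A negative step reverses the subgradient inequality, which is a difficulty for non-smooth losses. The following lemma removes it. Let $\mathcal F_v$ be generated by the draws at the sites $\prec v$.

**Lemma 3 (Positivity).** For every site $v$, we have $\mathbb E[\mu(v)\kappa_v\mid\mathcal F_v]\ge0$.

*Proof.* A kick that is comparable with all other kicks belongs to $C$. Fewer than $2mD$ sites are incomparable with $v$, and their draws are independent of $\mathcal F_v$ and of the draw at $v$. So, given $\mathcal F_v$ and any mark of $v$, the probability that $v\notin C$ is at most $2\lambda mD=1/(6k)$.

By Claim 2, $\int K=1$ and $\int|K|\le k$. Lemma 1 and (1) now give

$$\mathbb E[\mu(v)\kappa_v\mid\mathcal F_v]\ge\lambda\Big(1-\frac k{6k}-2k^2\cdot2\delta\Big)\ge0. \qquad∎$$

### C. Consensus and Regret

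**Lemma 4 (Consensus).** Let $1\le s\le t\le T$ with $t-s\le kD$. For all devices $i$ and $j$,

$$\mathbb E\|x_i(t)-x_j(s)\|\le2\rho,\qquad \mathbb E\|x_j(s)\|\le\rho\,T/D .$$

*Proof.* Put $z=(i,t)$ and $z'=(j,s)$. By (4),

$$\|\theta_z-\theta_{z'}\|_*\le\eta G\sum_v|\mu_z(v)-\mu_{z'}(v)|\,|\kappa_v|.$$

Each site has $\mathbb E|\kappa_v|\le\lambda k$. The at most $2kmD$ sites in rounds $s-kD,\dots,t-1$ therefore contribute at most $k/6$ to the expected sum.

Now let $v$ lie in an earlier round. Except with probability $12^{-k}\le\delta$, one of the $k$ blocks in rounds $s-kD,\dots,s-1$ has no kick. In that case $C_z$ and $C_{z'}$ agree at $v$, by splitting. Applying Lemma 1 to both $z$ and $z'$, the site contributes at most $\lambda\cdot2k^2\cdot5\delta$. All such sites together contribute at most $k\delta T/D\le1/20$.

Thus $\mathbb E\|\theta_z-\theta_{z'}\|_*\le\eta Gk=\rho^p$. Claim 1 and Jensen's inequality give the first bound.

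For the second bound, (4) gives $\mathbb E\|\theta_{z'}\|_*\le\eta G\,mT\lambda k\le\rho^pT/D$, and $\|x_{z'}\|=\|\theta_{z'}\|_*^{1/p}$. Apply Jensen's inequality again. ∎

**Theorem 1.** Suppose that Assumptions 1 and 2 hold and $T\ge2D$. Run Algorithm 1 with the law of Section III-B. Then, for every device $j$ and every fixed $x^*$ with $\|x^*\|\le R$,

$$\mathrm{Reg}_j(x^*)\le14\,k\,GR\Big(\frac{kD}{T}\Big)^{1/(p+1)},\qquad k=\lceil2\log_2(T/D)\rceil+8 .$$

*Proof.* Apply the convexity of $V$ to (3), and unroll backward from $z^*$. This gives

$$0\le V(\theta_{z^*})\le V(0)+\sum_v\mu(v)\big[V(\theta_v-\eta\kappa_vg_v)-V(\theta_v)\big].$$

We have $V(0)\le R^r/2$. By Claim 2, $\mathbb E|\kappa_v|^{r'}\le2\lambda k^{r'}$, and by definition $\eta^{1/p}(kG)^{r'}=kG\rho$. Claim 1 therefore yields

$$\sum_v\mathbb E\big[\mu(v)\kappa_v\langle g_v,x_v-x^*\rangle\big]\le\frac{R^r}{2\eta}+4\lambda mT\,kG\rho. \tag{5}$$

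Fix a site $v=(i,t)$ with $t\le T$, and let $y=x_j(\max\{1,t-kD\})$. We bound its term in (5) from below:

$$\begin{aligned}
\mathbb E\big[\mu(v)\kappa_v\langle g_v,x_v-x^*\rangle\big]
&\ge\mathbb E\big[\mu(v)\kappa_v\,(f_v(x_v)-f_v(x^*))\big]\\
&\ge\mathbb E\big[\mu(v)\kappa_v\,(f_v(y)-f_v(x^*))\big]-2\lambda kG\rho\\
&\ge\lambda\,\mathbb E\big[f_v(y)-f_v(x^*)\big]-2\lambda kG\rho-\lambda kG\rho\\
&\ge\lambda\,\mathbb E\big[f_v(x_j(t))-f_v(x^*)\big]-\lambda(3k+2)G\rho .
\end{aligned}$$

The four inequalities are justified as follows.

1. The pair $(x_v,g_v)$ is $\mathcal F_v$-measurable. Condition on $\mathcal F_v$, then use Lemma 3 and the convexity of $f_v$.
2. We have $0\le\mu(v)\le1$, and $\kappa_v$ is independent of $(x_v,y)$. Use $\mathbb E|\kappa_v|\le\lambda k$ and Lemma 4.
3. The point $y$ is $\mathcal G_t$-measurable. By Lemma 2, the error is at most $10k^2\delta\lambda G(R+\mathbb E\|y\|)$. Both $R$ and $\mathbb E\|y\|$ are at most $\rho T/D$, so (1) bounds this error by $\lambda kG\rho$.
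4. Use Lemma 4 once more.

Sum over the $mT$ sites, insert the result in (5), and divide by $\lambda mT$. We obtain

$$\mathrm{Reg}_j(x^*)\le\frac{R^r}{2\eta\lambda mT}+(7k+2)G\rho .$$

Since $\rho^{p+1}=R^rkD/T$, the first term equals $6kG\rho$. Finally, $13k+2\le14k$. ∎

For $p=1$ and $G=R=1$, accuracy $\varepsilon\le1/2$ thus takes $O(D\varepsilon^{-2}\log^3(1/\varepsilon))$ rounds. Under the network assumption of [1], this is linear in $m$.

## V. Evaluations

We evaluate the mechanism against lower bounds. We report no experiments.

### A. Regret on Every Fixed Graph

A connected undirected graph of diameter $D$, with self-loops added, has flooding time $D$. Theorem 1 is near-optimal on each such graph.

**Theorem 2.** Fix a connected undirected graph of diameter $D\ge1$, and let $T\ge D$ and $d\ge2T/D$. Consider any algorithm with integrable models and messages of any size. There are linear losses satisfying Assumption 2, a device $j$, and a point $\|x^*\|\le R$ such that

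$$\mathrm{Reg}_j(x^*)\ge\tfrac16\,GR\,(D/T)^{1/(p+1)} .$$

*Proof.* Put $\ell=\lceil D/2\rceil$. Take two devices at distance $D$. Every device is at distance at least $\ell$ from one of them. So one of the two, call it $j$, has at least $m/2$ devices at distance at least $\ell$.

Form $n=\lfloor T/\ell\rfloor$ blocks of $\ell$ rounds, and draw independent uniform signs $\sigma_1,\dots,\sigma_n$. In block $b$, give those distant devices the loss $G\sigma_b\langle e_b,x\rangle$, where $e_b$ is the $b$-th unit vector. All other losses are zero.

During block $b$, the model of device $j$ is independent of $\sigma_b$, so its expected loss is zero. The point $x^*=-Rn^{-1/r}\sum_b\sigma_be_b$ has average loss at most $-\frac14GRn^{-1/r}$, and $n\le2T/D$. Some fixed choice of signs gives the bound. ∎

### B. Fixed Losses and Short Messages

When the losses do not change, long messages could simply carry them. We therefore consider protocols in which each device broadcasts one $b$-bit message per round and is not told who, or how many, hear it. Devices receive incoming messages separately. They may have a clock, unlimited memory, shared randomness, and the values of $m$ and $D$. They may also have distinct $O(\log m)$-bit identifiers, although the set of identifiers in use is unknown.

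**Theorem 3.** Let $d=1$, $D\ge2$ and $m=3n+2$, where $n$ is a large multiple of 5. Consider fixed convex 1-Lipschitz losses whose average has a minimizer in $[-1,1]$, and directed networks with flooding time $D$. In the worst case:

(a) a protocol that gives each device accuracy $\varepsilon=1/(3\sqrt m)$ with probability at least $2/3$ needs $\Omega(D/(b\varepsilon^2))$ rounds;

(b) a deterministic protocol that gives each device accuracy $1/20$ needs $\Omega(Dm/b)$ rounds.

The proof is in the Appendix. It is a variant, with $m$ known, of the reduction of Kuhn and Oshman [19].

For $p=d=1$, a discretized form of our mechanism matches (a) up to a factor polylogarithmic in $T$. Make three changes.

- Each device keeps an integer height, adds $\lfloor A\rfloor$ at a kick, and copies the height and model of the highest device it hears, itself included. Ties are broken in a fixed order. The backward chain is now a single path whose true height is within $T$ of the maximum. So Lemma 1 holds with $\Gamma=2T+k$, and Lemmas 2–4 follow as before.
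- Each step $\gamma g$ is rounded at random, without bias, to an adjacent multiple of $\eta G$. Paths do not depend on this rounding, so the left side of (5) is unchanged. In the upper bounds, $|K|$ becomes $|K|+1$.
- Kicks with marks below $\delta^2$ are ignored. The expected number of them is at most $\delta^2T/D$, and each step has size $O(k\rho)$. The regret changes by $O(kG\rho\,\delta^2(T/D)^2)=O(G\rho)$.

The resulting rule satisfies Theorem 1 with a larger constant and sends $O(\log^2T)$ bits per round.

### C. Negative Learning Rates Are Necessary

The next theorem covers every law of $(A,\gamma)$ with nonnegative rates of finite mean. This includes the mechanism of [1] with $p=1$, run with row-stochastic weights.

**Theorem 4.** Let $p=d=1$, $m=2$, $D\ge2$ and $T\ge2D$. Run Algorithm 1 with any law of $(A,\gamma)$ such that $\gamma\ge0$ and $\mathbb E\gamma<\infty$. The law may depend on $D$ and $T$. There are a network satisfying Assumption 1 with $\zeta=1/5$, convex 1-Lipschitz losses, and a point $|x^*|\le1$ such that

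$$\mathrm{Reg}_1(x^*)\ge c\,(D/T)^{1/3},$$

where $c>0$ is an absolute constant.

*Proof.* Put $\ell=\lfloor D/2\rfloor$, and form $n=\lfloor T/(2\ell)\rfloor\ge2$ phases of $2\ell$ rounds. The devices are isolated except in two rounds of each phase.

- In round $\ell$ of the phase, device 1 uses weights $(\frac12,\frac12)$.
- In round $2\ell$, both devices use weights $(\frac45,\frac15)$.

The network has flooding time at most $D$. Both devices begin phase $b$ in the same state, with a model $x_b$. Losses are nonzero only in the second halves of phases. We call these rounds *active*.

*Influence of the two devices.* In a given phase, let $S_1,S_2$ be the devices' sums of $A$ over the first half. Let $S_i'$ and $H_i$ be device $i$'s sums of $A$ and of $\gamma$ over the second half. Write $\phi(z)=1/(1+e^{-z})$. By (3), the two devices receive the following shares in the last round:

$$\mu_1=\phi(S_1'-S_2'+Y),\qquad \mu_2=\phi(S_2'-S_1'-Y),$$

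where

$$Y=\ln(2+2e^{S_1-S_2})\ge\ln2+\max\{S_1-S_2,0\}.$$

Put $X_i=\mu_iH_i$ and $\nu_i=\mathbb EX_i$. If the subgradients in the phase are constants $g_1$ and $g_2$, then $x_{b+1}=x_b-X_1g_1-X_2g_2$.

Let $S_3$ be an independent copy of $S_1$. For real $s$, put $Z=s-S_3$ and define

$$a_1(s)=\mathbb E\phi(Z+Y),\qquad a_2(s)=\mathbb E\phi(Z-Y),\qquad q(s)=\Pr(S_1\ge s).$$

Then $\nu_i=\mathbb E[H_2\,a_i(S_2')]$ for $i=1,2$. We bound the nonnegative difference $\Delta=\phi(Z+Y)-\phi(Z-Y)$ in two ways.

First, consider the disjoint events $\{S_2\le S_3<s\le S_1\}$ and $\{S_2<s\le S_3\le S_1\}$. On both we have $Y\ge|Z|+\ln2$, and hence $\Delta\ge1/3$. Their total probability is at least $q(1-q)/2$. So $a_1-a_2\ge q(1-q)/6$.

Second, if $Z\le0$, then $\Delta\ge\phi(Z+\ln2)-\phi(Z)\ge\phi(Z)/3$. So $a_1-a_2\ge\frac13\mathbb E[\phi(Z);Z\le0]$.

Since $a_2\le\mathbb E[\phi(Z);Z\le0]+1-q$, these two bounds give $qa_2\le9(a_1-a_2)$. As $H_2\ge0$, it follows that

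$$\mathbb E[X_2\,q(S_2')]\le9(\nu_1-\nu_2). \tag{6}$$

Put $\varepsilon=n^{-1/3}/20$. We distinguish three cases.

*Case 1: $\nu_2\le(1-\varepsilon)\nu_1$.* Use the losses $f_1=(1-\varepsilon)x$ and $f_2=-x$. Then $\mathbb Ex_b\le0$ for all $b$, and device 1 only decreases its model within a phase. Against $x^*=1$, its expected regret is at least $\varepsilon/2$ in every active round.

*Case 2: $\varepsilon n\nu_2\le1/2$.* Use $f_1=0$ and $f_2=-\varepsilon x$. Device 1 holds $x_b$ throughout phase $b$, and $\mathbb Ex_b\le1/2$. Against $x^*=1$, its expected regret is at least $\varepsilon/4$ in every active round.

*Case 3: neither condition holds.* Then $\nu_1-\nu_2\le2\varepsilon\nu_2$. By (6), the event $E=\{q(S_2')\le36\varepsilon\}$ satisfies $\mathbb E[X_2;E]\ge\nu_2/2$. By the definition of $q$, it has probability at most $36\varepsilon$. So half of the influence of device 2 comes from rare, large steps.

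Take $f_1=0$ and $x^*=0$. In the first $n'=\lceil n/2\rceil$ phases, use $f_2=\sigma_bx$ with independent uniform signs $\sigma_b$. These phases have zero expected regret. Let $X_{2,b}$ be the value of $X_2$ in phase $b$, and let $J$ be the set of these phases in which $E$ occurs.

We apply the inequalities of Khintchine, Cauchy–Schwarz and Jensen in turn, reading the quotient as zero when $J$ is empty:

$$\mathbb E|x_{n'+1}|\ge\frac1{\sqrt2}\,\mathbb E\Big(\sum_{b\le n'}X_{2,b}^2\Big)^{1/2}\ge\frac1{\sqrt2}\,\mathbb E\,\frac{\sum_{b\in J}X_{2,b}}{\sqrt{|J|}}\ge\frac{n\nu_2}{4\sqrt2\sqrt{1+36\varepsilon n}} .$$

The right side is at least $2\varepsilon n\nu_2$, because $128\varepsilon^2(1+36\varepsilon n)\le1$.

In the remaining phases, use $f_2=\varepsilon|x|$. Each phase moves the common model by at most $\varepsilon X_2$, so $\mathbb E|x_b|\ge\varepsilon n\nu_2>1/2$ throughout. The expected regret is at least $\varepsilon/4$ in each of their active rounds, and there are at least $T/12$ such rounds. Fix signs for which the regret is at least its mean.

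In all three cases $\mathrm{Reg}_1(x^*)\ge\varepsilon/48$. Since $n\le2T/D$, the theorem follows. ∎

For the same class of instances, Theorem 1 gives $\tilde O((D/T)^{1/2})$. Allowing negative rates therefore changes the attainable exponent.

## VI. Conclusion

With independent random rescaling and signed learning rates, power-mean gossip learns convex Lipschitz models at a rate set by the flooding time, even on directed networks with unbalanced weights. The gain comes from the noise and is available for every $p\ge1$. The power $p$ selects the geometry in which the losses are measured.

The result has limits. The network may not react to the noise, and the noise law must be tuned to $m$, $D$ and $T$. The mechanism gives no variance reduction as devices are added, and it does not give geometric convergence for averaging. Whether a rule of this form can adapt to an unknown flooding time remains open.

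## Appendix

### A. Proof of Claim 1

The function $s\mapsto s^{1/p}$ is subadditive on $[0,\infty)$. Treating the two sides of zero separately gives $|a^{1/p}-b^{1/p}|\le2|a-b|^{1/p}$ for all real $a,b$. Raise this to the power $r$ and sum over coordinates to obtain the first inequality.

The function $V$ is convex, and it is nonnegative by Young's inequality. Its gradient is $\theta^{1/p}-x^*$. Integrating the first inequality along the segment from $\theta$ to $\theta+h$ gives the last assertion. ∎

### B. Proof of Claim 2

On $[0,1/2]$, the polynomials $L_n(1-4u)$ are orthogonal and have squared norms $1/(2(2n+1))$. They are bounded by one in absolute value, and they equal one at $u=0$.

Expanding $q$ in this basis gives $\int Kq=q(0)$. It also follows that $|K|\le K(0)=2k^2$ and $\int K^2=2k^2$. Hölder's inequality gives

$$\int|K|^c\le(1/2)^{1-c/2}(2k^2)^{c/2}=2^{c-1}k^c. \qquad∎$$

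### C. Proof of Theorem 3

Alice holds $\alpha\in\{\pm1\}^n$ and Bob holds $\beta\in\{\pm1\}^n$. Put $S=\langle\alpha,\beta\rangle$. We build a network with two hubs and with leaves labelled by triples $(l,\sigma,\tau)\in\{1,\dots,n\}\times\{\pm1\}^2$.

Alice's leaves are those with $\sigma=\alpha_l$, and Bob's are those with $\sigma=\tau\beta_l$. The network contains the union of these two sets. For each $l$, exactly one value of $\tau$ gives a leaf common to both. So there are $3n$ leaves, and those with $\tau=-1$ outnumber those with $\tau=1$ by exactly $S$.

A leaf has loss $|x+\tau|$, and the hubs have loss zero. On $[-1,1]$ the average loss is $(3n-Sx)/m$, and this interval contains a minimizer. By convexity, any point with error below $|S|/m$ has the sign of $S$.

Links are present only in rounds divisible by $\ell=\lfloor D/2\rfloor$. In such a round, the first hub hears Alice's leaves, the second hub hears Bob's leaves, and every device hears both hubs. Two such rounds flood the network, so the flooding time is at most $D$.

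The state of a leaf depends only on its label, the random bits and the broadcasts of the hubs. Hence both players can simulate all $4n$ possible leaves, and each can simulate one hub. They exchange $2b$ bits in each round that has links. A $T$-round protocol therefore lets them determine the sign of $S$ with at most $2bT/\ell+1$ bits, whenever its accuracy is below $|S|/m$.

(a) Chakrabarti and Regev [20] prove that distinguishing $S\ge\sqrt n$ from $S\le-\sqrt n$ with probability $2/3$ requires $\Omega(n)$ bits, even with shared randomness. Since $\varepsilon<\sqrt n/m$ and $n=\Theta(\varepsilon^{-2})$, we obtain $T=\Omega(D/(b\varepsilon^2))$.

(b) Write $n=5n_0$. By the Gilbert–Varshamov bound, there are $2^{\Omega(n)}$ words in $\{\pm1\}^{3n_0}$ with pairwise inner products at most $n_0$. Each player holds one such word. Alice appends $2n_0$ entries equal to $1$, and Bob appends $2n_0$ entries equal to $-1$.

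Then $S=n_0$ if the words are equal, and $S\le-n_0$ otherwise. Since $n_0/m>1/20$, the protocol decides equality of the words. A deterministic protocol needs $\Omega(n)$ bits to do so, because distinct equal pairs must produce distinct transcripts. Hence $T=\Omega(Dm/b)$. ∎
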